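\documentclass[12pt,a4paper,oneside]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}

\begin{document}

\title{Truncating the Exponential with an Unknown Distribution of Unrecorded Birth Dates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Exponential lifetimes are recorded only if they end within an observation period of length $s$, which follows a birth period of length $G$. With Uniform births, the hazard can be estimated from the ages at death alone. We ask what these ages reveal when nothing is assumed about the births. They determine the hazard up to $K=\lfloor G/s\rfloor+1$ candidates. Any $K$ candidates can occur, and generically there is only one. From $m$ ages, the minimax rate for a list of $K$ estimates is $m^{-1/(2K)}$, and no shorter list is consistent. A confidence set with guaranteed level at every sample size attains this rate and adapts to faster local rates. We derive the efficient information in closed form and give an efficient estimator. The information measures how far the birth date, taken modulo $s$, is from being Uniform. If births are Uniform without this being known, the hazard is still identified. The optimal rate is then $m^{-1/4}$ when $G/s$ is an integer, and $m^{-1/2}$ otherwise.
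\end{abstract}

\section{Introduction}

Many sources say how long something lasted, but not when it began. A divorce statistic lists lengths of marriages, and the skeletons of a cemetery reveal ages at death. If short durations dominate such a list, the hazard may be high, or the number of births may have been growing. In a stable population the two explanations cannot be separated \citep[see e.g.][]{caughley,sattenspiel}, so demographers take the growth rates from a second source \citep[see][]{bennett}.

\citet{ww} study units born in a period of length $G$. A unit enters the data if it dies in the subsequent period of length $s$. Lifetimes are Exponential with hazard $\theta_0$, and birth dates are Uniform. They remark in passing that their likelihood does not contain the birth dates. Their estimator thus needs only the ages at death, but it absorbs nearly all of a trend in the births when $s$ is short (see Section~\ref{secdesigns}). This raises a question: {\em can the hazard be recovered from the ages at death alone if the birth distribution is completely unknown?}

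The demographic experience suggests that it cannot. However, every unit is watched over an age interval of the same length $s$, and an $s$-periodic function has the same integral over all such intervals. This gives infinitely many moment conditions that do not involve the births.

As far as we know, earlier work on double truncation either uses recorded truncation times \citep{efron,shen,moreira,emura} or specifies the birth process \citep{doerre,ww}. The recent extensions to dependent truncation do both \citep[see][]{toparkus}. Our model can also be written as a deconvolution problem with an unknown parameter in the noise. For {\em known} Uniform noise, it is familiar that the fractional part of an observation is Uniform \citep[see][Sect.~2]{groeneboom}, and our moment conditions are an exponentially tilted form of this fact. \citet{belomestny} treat more general known noise whose Laplace transform has periodic zeros. The idea of recognising a blur by such zeros comes from image processing \citep{cannon}. With {\em unknown} noise, identification has been obtained by restricting the signal, for instance through the decay of its Fourier transform \citep{butucea} or through dependence between its coordinates \citep{gassiat}. Rates of the form $m^{-1/(2k)}$ are known from parametric models with singular information \citep{rotnitzky} and from finite mixtures \citep{heinrich}.

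Here the births may follow any distribution on their period. We find the exact extent of identification (Theorem~\ref{thid}), the minimax rate (Theorem~\ref{thminimax}), the local rates (Theorem~\ref{thlocal}) and an efficient estimator (Theorem~\ref{theff}). The Uniform distribution turns out to be a singular point of the enlarged model exactly when $G/s$ is an integer (Corollary~\ref{coruni}). This is the case in two of the three applications of \citet{ww}.

\section{Model and Results}

We first derive the distribution of a recorded age, and then turn to identification and estimation.

\subsection{Sample Selection}

Unit $j=1,\ldots,n$ of a latent sample has lifetime $\widetilde X_j$ and was born $\widetilde T_j$ time units before observation starts. The constants $G,s>0$ are known and $n$ is not. Let $\HH$ and $\PP$ be the sets of all probability measures on $[0,G]$ and on $[0,G+s]$. Both are compact under weak convergence. We assume:
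\begin{enumerate}[label=\textnormal{(A\arabic*)},leftmargin=1.2cm]
\item\label{A1} The parameter space is $\Theta:=[\varepsilon,1/\varepsilon]$, where $\varepsilon\in\,]0,1[$.
\item\label{A2} $\widetilde X_j\sim Exp(\theta_0)$ and $\widetilde T_j\sim H_0$, with unknown $\theta_0\in\Theta$ and $H_0\in\HH$.
\item\label{A3} All $\widetilde X_j$ and $\widetilde T_j$ are independent.
\item\label{A4} $\widetilde X_j$ is recorded if and only if $\widetilde T_j\le\widetilde X_j<\widetilde T_j+s$. No $\widetilde T_j$ is recorded.
\end{enumerate}
Under the parameter $(\theta,H)$, the selection probability is
\[
\alpha:=(1-e^{-\theta s})\int e^{-\theta t}H(dt),
\]
and we put $\gamma:=\theta/\alpha$. As $n$ is unknown, we condition on the number $m\ge1$ of selected units. Their pairs $(X_i,T_i)$ are then i.i.d.\ with distribution $\gamma e^{-\theta x}\ind\{t\le x<t+s\}\,dx\,H(dt)$. The data $X_1,\ldots,X_m$ hence have a distribution $P_{\theta,H}\in\PP$ with density
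\begin{equation}\label{dens}
p_{\theta,H}(x)=\gamma e^{-\theta x}w_H(x),\qquad w_H(x):=H(]x-s,x]).
\end{equation}
For $(\theta_0,H_0)$ we write $P_0$, $p_0$ and $w$.

For complex $\delta$ let $b_\delta(x):=e^{-\delta x}\ind_{[0,s[}(x)$, so that $w_H=b_0*H$. Substituting $x=t+u$ shows that
\begin{equation}\label{conv}
X_i=T_i+U_i\quad\text{with independent } T_i \text{ and } U_i.
\end{equation}
Here $U_i$ has a density proportional to $b_\theta$, and $T_i$ has a distribution proportional to $e^{-\theta t}H(dt)$. For fixed $\theta$, the latter runs through all of $\HH$ as $H$ does.

Throughout, $K:=\lfloor G/s\rfloor+1$. The letters $c$ and $C$ denote positive constants that do not depend on $m$ and may change from line to line.

\subsection{Identification}

Write $L_\nu(z):=\int e^{zx}\nu(dx)$ for the Laplace transform of a measure or density $\nu$, and let $\omega_l:=2\pi l/s$. For $P=P_{\theta,H}$, \eqref{dens} gives
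\begin{equation}\label{laplace}
L_P(\theta+z)=\gamma\,\frac{e^{sz}-1}{z}\,L_H(z),\qquad z\in\mathbb C.
\end{equation}
The middle factor is $L_{b_0}(z)$. It has simple zeros at $\ii\omega_l$ for $l\in\mathbb Z\setminus\{0\}$, and no other zeros.

\begin{definition}\label{deforder}
Let $P\in\PP$. Its identified set is
\[
\Theta(P):=\{\theta\in\Theta: P=P_{\theta,H}\text{ for some }H\in\HH\}.
\]
The order $k_P(\theta)\ge0$ of a real $\theta$ is the minimum, over $l\ge1$, of the multiplicity of $\theta+\ii\omega_l$ as a zero of $L_P$. We call $\theta$ a root of $P$ if $k_P(\theta)\ge1$. A finite measure is called balanced if its image under $t\mapsto t\bmod s$ is a multiple of Lebesgue measure on $[0,s[$.
\end{definition}

\begin{lemma}\label{lemroots} For every $P\in\PP$,
\begin{itemize}
\item[(i)] each element of $\Theta(P)$ is a root of $P$, and
\item[(ii)] $\sum_{\theta\in\mathbb R}k_P(\theta)\le K$.
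\item[(iii)] Moreover, $k_{P_0}(\theta_0)\ge2$ if and only if $H_0$ is balanced. For $r\ne0$, $\theta_0+r$ is a root of $P_0$ if and only if $e^{rt}H_0(dt)$ is balanced.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{laplace}. So does (iii), because the numbers $L_{H_0}(r+\ii\omega_l)$ are the Fourier coefficients of the image of $e^{rt}H_0(dt)$ modulo $s$.

For (ii), note that $L_P$ is entire with $L_P(0)=1$ and $\log|L_P(z)|\le(G+s)\max(\operatorname{Re}z,0)$. Let $Z(r)$ count its zeros in $|z|\le r$ with multiplicity. By Jensen's formula,
\[
\int_0^R\frac{Z(r)}{r}\,dr=\frac1{2\pi}\int_0^{2\pi}\log|L_P(Re^{\ii\tau})|\,d\tau\le\frac{(G+s)R}{\pi}.
\]
Take finitely many roots, with total order $k$. The zeros of $L_P$ come in conjugate pairs, so $Z(r)\ge ksr/\pi-C$ for all $r$. Letting $R\to\infty$ yields $ks\le G+s$.
\end{proof}

\begin{theorem}\label{thid} Under Assumptions \ref{A1}--\ref{A4}:
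\begin{itemize}
\item[(i)] $\Theta(P_0)$ has at most $K$ elements.
\item[(ii)] Every set of $K$ points in $\Theta$ is the identified set of some $P_{\theta,H}$.
\item[(iii)] There is an open and dense set $\HH_1\subset\HH$ such that $\Theta(P_0)=\{\theta_0\}$ and $k_{P_0}(\theta_0)=1$ for all $\theta_0\in\Theta$ and $H_0\in\HH_1$. It contains every distribution that has no bounded density, and every distribution under which $\widetilde T_j\bmod s$ avoids an interval of positive length. In particular, $\HH_1=\HH$ if $G<s$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) is Lemma~\ref{lemroots}(i) and (ii).

For (ii), take independent variables with densities proportional to $b_{\theta_1},\ldots,b_{\theta_K}$, and let $P$ be the distribution of their sum. Any $K-1$ of them add up to a value in $[0,(K-1)s]\subset[0,G]$. Each of them can therefore serve as $U_i$ in \eqref{conv}, so that $\theta_1,\ldots,\theta_K\in\Theta(P)$. By (i) there is no further element.

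For (iii), let $\HH_1$ consist of those $H$ for which $e^{rt}H(dt)$ is not balanced for any $|r|\le1/\varepsilon$. Lemma~\ref{lemroots} gives the claims about $P_0$. The complement of $\HH_1$ is closed, being the projection of the compact set of all $(H,r)$ with $|r|\le1/\varepsilon$ and $L_H(r+\ii\omega_l)=0$ for every $l\ge1$. A balanced measure is bounded by a multiple of Lebesgue measure, and its image modulo $s$ charges every interval. This proves the inclusions. Finally, the distributions with an atom are dense in $\HH$.
\end{proof}

\subsection{Estimators and Confidence Set}

We use the minimum distance method \citep{wolfowitz}. Let $\|P-P'\|$ be the supremum distance between the distribution functions, and put
\[
d_P(\theta):=\min_{H\in\HH}\|P-P_{\theta,H}\|.
\]
By \eqref{conv}, the map $(\theta,H)\mapsto P_{\theta,H}$ is weakly continuous. It is then also continuous for $\|\cdot\|$, because each $P_{\theta,H}$ has a continuous distribution function. Hence the minimum is attained, and $d_P$ is continuous with zero set $\Theta(P)$. Clearly $|d_P-d_{P'}|\le\|P-P'\|$. The following quantitative form of Lemma~\ref{lemroots} is proved in Appendix~\ref{appsep}.

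\begin{lemma}\label{lemsep}
\begin{itemize}
\item[(i)] There is a $c_*>0$, depending only on $G$, $s$ and $\varepsilon$, with the following property. For every $P\in\PP$ there are $\theta_1,\ldots,\theta_K\in\Theta$ such that
\[
d_P(\theta)\ge c_*\prod_{j=1}^K|\theta-\theta_j|\quad\text{for all }\theta\in\Theta.
\]
\item[(ii)] If $\Theta(P_0)=\{\theta_0\}$ and $k=k_{P_0}(\theta_0)$, then $d_{P_0}(\theta)\ge c|\theta-\theta_0|^k$ on $\Theta$, with $c$ depending on $P_0$.
\end{itemize}
\end{lemma}

\begin{definition}\label{defest}
Let $\mathbb P_m$ be the empirical distribution of the ages, and $d_m:=d_{\mathbb P_m}$. The point estimator $\tilde\theta$ minimises $d_m$ over $\Theta$. The list $(\tilde\theta_1,\ldots,\tilde\theta_K)$ minimises $\max_{\theta\in\Theta}\prod_j|\theta-\theta_j|/d_m(\theta)$ over $\Theta^K$. Ties are broken lexicographically. For $\beta\in\,]0,1[$, the confidence set is
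\[
\CC_m:=\{\theta\in\Theta:d_m(\theta)\le\kappa_m\},\qquad\kappa_m:=\sqrt{\log(2/\beta)/(2m)}.
\]
\end{definition}

The list is well defined, because the atoms of $\mathbb P_m$ force $d_m\ge1/(2m)$. To compute $d_m(\theta)$, cut $[0,G]$ at all points $X_i$ and $X_i-s$. On each piece, the distribution function of $t+U_1$, evaluated at any of the data points, is affine in $e^{\theta t}$. The distribution of $T_1$ may therefore be placed on the endpoints of the pieces, and $d_m(\theta)$ is the value of a linear programme with $O(m)$ variables.

For $\Delta_m:=\|\mathbb P_m-P_{\theta,H}\|$, with $(\theta,H)$ the parameter generating the data, the inequality of \citet{massart} states that
\begin{equation}\label{dkw}
\Pr\{\Delta_m>\kappa\}\le2e^{-2m\kappa^2}\ \text{ for all }\kappa>0,\quad\text{and so}\quad E\Delta_m\le\sqrt{\pi/(2m)}.
\end{equation}
By Theorem~\ref{thid}(ii), no single estimator is consistent on the whole model when $G\ge s$. We therefore consider the minimax risk over all lists of $J$ estimators,
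\[
R_m(J):=\inf_{\check\theta_1,\ldots,\check\theta_J}\ \sup_{\theta\in\Theta,\,H\in\HH}E_{\theta,H}\min_{j\le J}|\check\theta_j-\theta|.
\]
A confidence set (with measurable graph) has level $1-\beta$ if it covers $\theta$ with at least this probability under every $(\theta,H)\in\Theta\times\HH$.

\begin{theorem}\label{thminimax} Under Assumptions \ref{A1}--\ref{A4}, the following holds for all $m\ge1$, with constants depending only on $G$, $s$, $\varepsilon$, $J$ and $\beta$.
\begin{itemize}
\item[(i)] If $J<K$, then $R_m(J)\ge c$. If $J\ge K$, then
\[
c\,m^{-1/(2K)}\le R_m(J)\le C\,m^{-1/(2K)},
\]
and the list of Definition~\ref{defest} attains the upper bound.
\item[(ii)] $\CC_m$ contains all of $\Theta(P_0)$ with probability at least $1-\beta$. For every data set, it is covered by $K$ intervals of length $Cm^{-1/(2K)}$. Every confidence set of level $1-\beta$ has expected Lebesgue measure at least $c\,m^{-1/(2K)}$ under some $(\theta,H)$.
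\end{itemize}
\end{theorem}

\begin{proof}
The lower bounds are proved in Section~\ref{seclower}. Lemma~\ref{lemsep}(i), applied to $\mathbb P_m$, and the definition of the list give
\[
\min_j|\theta-\tilde\theta_j|\le(d_m(\theta)/c_*)^{1/K}\quad\text{for all }\theta\in\Theta.
\]
For $\theta\in\CC_m$ this is the covering statement. For every $\theta\in\Theta(P_0)$ we have $d_m(\theta)\le\Delta_m$. Now \eqref{dkw} yields the coverage probability and, by concavity of $x\mapsto x^{1/K}$, the risk bound.
\end{proof}

The worst case is rare, by Theorem~\ref{thid}(iii). Near a given distribution, the order of the true hazard takes the place of $K$. Neither $\tilde\theta$ nor $\CC_m$ requires this order to be known. Let
\[
\mathcal N_m:=\{(\theta,H)\in\Theta\times\HH:\|P_{\theta,H}-P_0\|\le m^{-1/2}\}.
\]

\begin{theorem}\label{thlocal} Assume \ref{A1}--\ref{A4} and $\Theta(P_0)=\{\theta_0\}$, and let $k:=k_{P_0}(\theta_0)$. The constants may now depend on $P_0$.
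\begin{itemize}
\item[(i)] $\sup_{(\theta,H)\in\mathcal N_m}E_{\theta,H}\operatorname{diam}(\CC_m\cup\{\tilde\theta,\theta\})\le C\,m^{-1/(2k)}$.
\item[(ii)] Let $\theta_0$ be an interior point of $\Theta$. Suppose that $k=1$, or that $H_0$ has a density bounded away from zero on $[0,G]$. Then every estimator $\check\theta$ satisfies
\[
\sup_{(\theta,H)\in\mathcal N_m}E_{\theta,H}|\check\theta-\theta|\ge c\,m^{-1/(2k)}.
\]
Every confidence set of level $1-\beta$ has expected Lebesgue measure at least $c\,m^{-1/(2k)}$ under $P_0$ itself.
\end{itemize}
\end{theorem}

\begin{proof}
Part (ii) is proved in Section~\ref{seclower}. For (i), let $(\theta,H)\in\mathcal N_m$ generate the data. Every $\vartheta\in\CC_m\cup\{\tilde\theta,\theta\}$ has $d_m(\vartheta)\le\kappa_m+\Delta_m$. By Lemma~\ref{lemsep}(ii),
\[
c|\vartheta-\theta_0|^k\le d_{P_0}(\vartheta)\le d_m(\vartheta)+\|\mathbb P_m-P_0\|\le\kappa_m+2\Delta_m+m^{-1/2}.
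\]
Apply \eqref{dkw} as before.
\end{proof}

\subsection{Information and Standard Error}

For $k=1$ the rate is parametric, and we can also find the best constant. From now on $\gamma$ belongs to $(\theta_0,H_0)$, and functions on $[0,s[$ are extended with period $s$. For $u\in[0,s[$ let
\[
Y(u):=\widetilde T_1+\{(u-\widetilde T_1)\bmod s\},\qquad\mu(u):=EY(u),\qquad V(u):=Ee^{\theta_0Y(u)}.
\]
Thus $Y(u)$ is the only age congruent to $u$ at which the death of the unit would be recorded. It equals $u+js$ with probability $w(u+js)$. By \eqref{dens}, for bounded $q$ and integrable $\phi$ on $[0,s[$,
\begin{equation}\label{key}
E\big[\phi(X_1)e^{\theta_0X_1}q(X_1)\big]=\gamma\int_0^s\phi(u)\,Eq(Y(u))\,du.
\end{equation}
With $q\equiv1$ and $\int_0^s\phi=0$, these are the moment conditions mentioned in the introduction. Choosing the best $\phi$ is a problem of optimal instruments \citep[compare][]{chamberlain}. Define
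\begin{equation}\label{info}
I:=\gamma\min_{a\in\mathbb R}\int_0^s\frac{(\mu(u)-a)^2}{V(u)}\,du,\qquad\varphi:=\frac{\mu-a_0}{V},\qquad\psi(x):=-e^{\theta_0x}\varphi(x),
\end{equation}
where $a_0$ is the minimiser. The next lemma is proved in Appendix~\ref{appinfo}.

\begin{lemma}\label{leminfo} Under Assumptions \ref{A1}--\ref{A4}:
\begin{itemize}
\item[(i)] $\int_0^s\varphi=0$, $E\psi(X_1)=0$ and $E\psi^2(X_1)=\gamma\int_0^s\varphi\mu=I$.
\item[(ii)] We have $e^{-\theta_0s}\bar I\le I\le\bar I$, where
\[
\bar I:=\frac{\gamma s\,W}{Ee^{\theta_0\widetilde T_1}},\qquad W:=\frac{s^2}{2\pi^2}\sum_{l\ge1}\frac{|Ee^{\ii\omega_l\widetilde T_1}|^2}{l^2}.
\]
In particular, $I=0$ if and only if $H_0$ is balanced.
\item[(iii)] If $\theta_0$ is an interior point of $\Theta$ and $H_0$ has support $[0,G]$, then $\psi$ is the efficient score and $I$ the efficient information for $\theta_0$.
\end{itemize}
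\end{lemma}

The quantity $W/s^2$ is the distance of \citet{watson} between the distribution of $\widetilde T_1\bmod s$ and the Uniform distribution on the circle. If $s$ is one year, the information thus comes from the seasonality of the births.

To estimate efficiently, split $[0,s[$ into $B=B_m$ classes of equal length. For a function $q$ define the weighted histogram
\[
S[q](u):=\frac{B}{sm}\sum_{i=1}^mq(X_i)\,\ind\{X_i\bmod s\text{ lies in the class of }u\}.
\]
Let $\hat A:=S[e^{\tilde\theta x}]$, $\hat D:=S[xe^{\tilde\theta x}]$ and $\hat V:=S[e^{2\tilde\theta x}]$. Let $\hat\varphi:=(\hat D-\hat a)/\hat V$, with the constant $\hat a$ chosen so that $\int_0^s\hat\varphi=0$. Put
\begin{equation}\label{onestep}
\hat I:=\int_0^s\hat\varphi\hat D,\qquad\hat\theta:=\tilde\theta-\frac1{\hat I}\int_0^s\hat\varphi\hat A.
\end{equation}
If a class is empty or $\hat I=0$, set $\hat\theta:=\tilde\theta$. The correction in \eqref{onestep} is the slope in a regression of $\hat A$ on $\hat D$ with weights $1/\hat V$.

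\begin{theorem}\label{theff} Assume \ref{A1}--\ref{A4}, that $\Theta(P_0)=\{\theta_0\}$, and that $H_0$ is not balanced. If $B\to\infty$ and $B^2/m\to0$, then $\hat I\stackrel{p}{\to}I$ and
\begin{equation}\label{linear}
\sqrt m(\hat\theta-\theta_0)=\frac1{I\sqrt m}\sum_{i=1}^m\psi(X_i)+o_p(1)\stackrel{d}{\to}N(0,1/I).
\end{equation}
Under the conditions of Lemma~\ref{leminfo}(iii), $\hat\theta$ is semiparametrically efficient.
\end{theorem}

\begin{proof}
By Lemma~\ref{lemroots}(iii) and Theorem~\ref{thlocal}(i), $\tilde\theta-\theta_0=O_p(m^{-1/2})$. Let $\|\cdot\|_2$ be the norm of $L^2[0,s[$, and let $\Pi$ average a function within the classes. For fixed $q$, bounded on $[0,G+s]$, adding the variances over the classes gives
\[
E\|S[q]-ES[q]\|_2^2\le\|q\|_\infty^2B/(sm).
\]
Functions $f$ that are constant on the classes satisfy $\|f\|_\infty^2\le(B/s)\|f\|_2^2$. Hence $\|S[q]-ES[q]\|_\infty=o_p(1)$. By \eqref{key}, $ES[1]\le\gamma$, so that $\|S[1]\|_\infty=O_p(1)$. Note also that $|S[q]|\le\|q\|_\infty S[1]$, even for random $q$.

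Let $A_0$, $D_0$, $V_0$ be the histograms $\hat A$, $\hat D$, $\hat V$ with $\theta_0$ in place of $\tilde\theta$. This replacement changes each of them uniformly by $O_p(m^{-1/2})$. By \eqref{key}, their means are $\gamma$, $\gamma\Pi\mu$ and $\gamma\Pi V\ge\gamma$. Consider the map
\[
(f,g)\mapsto\frac{f-a}{g},\qquad a:=\frac{\int_0^sf/g}{\int_0^s1/g}.
\]
It is Lipschitz in $\|\cdot\|_2$ on sets where $|f|\le C$ and $1/C\le g\le C$. Let $\varphi_B$ be its value at $(\gamma\Pi\mu,\gamma\Pi V)$. Since $\Pi f\to f$ in $L^2$ for every $f\in L^2$,
\[
\|\hat\varphi-\varphi_B\|_2=O_p(\sqrt{B/m}),\qquad\|\varphi_B-\varphi\|_2\to0,\qquad\hat I\stackrel{p}{\to}\gamma\int_0^s\varphi\mu=I>0.
\]

By Taylor's formula, $A_0=\hat A-(\tilde\theta-\theta_0)\hat D+O_p(1/m)$ uniformly. Inserting this into \eqref{onestep} gives $\hat\theta-\theta_0=-\hat I^{-1}\int_0^s\hat\varphi A_0+O_p(1/m)$. Both $\hat\varphi$ and $\varphi_B$ integrate to zero, so
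\[
\int_0^s\hat\varphi A_0=\frac1m\sum_{i=1}^m\varphi_B(X_i)e^{\theta_0X_i}+\int_0^s(\hat\varphi-\varphi_B)(A_0-\gamma).
\]
By the Cauchy--Schwarz inequality, the last term is $O_p(B/m)=o_p(m^{-1/2})$. By \eqref{key}, $(\varphi_B-\varphi)(X_1)e^{\theta_0X_1}$ has mean zero and variance $\gamma\int_0^s(\varphi_B-\varphi)^2V\to0$. We may thus replace $\varphi_B$ by $\varphi$ in the sum, and \eqref{linear} follows from Lemma~\ref{leminfo}(i).

Finally, if $\psi$ is the efficient score, an estimator with expansion \eqref{linear} is regular and has the best limit distribution among regular estimators \citep[Theorem~25.20, Lemmas~25.23 and 25.25]{vaart}.
\end{proof}

The standard error is estimated by $(m\hat I)^{-1/2}$. No smoothness of $H_0$ is needed, and \eqref{linear} holds for every $H_0\in\HH_1$.

The latent sample size can be recovered as well. By \eqref{key}, $e^{\theta_0\widetilde X_j}$ times the selection indicator has mean $\alpha\gamma s=\theta_0s$, whatever $H_0$ is. Hence $\hat n:=\sum_ie^{\tilde\theta X_i}/(s\tilde\theta)$ satisfies $\hat n/n=1+O_p(n^{-1/(2k)})$ as $n\to\infty$ in the setting of Theorem~\ref{thlocal}.

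\section{Likelihood Perturbation}\label{seclower}

For the lower bounds, we move the hazard by $\delta$ and adjust the births so that the density of the ages moves only by $\delta^k$. Formally, a root of order $k$ means that $w$ contains the convolution factor $b_0$ $k$ times. We tilt these factors in the directions of the $k$ complex roots of unity, so that all terms of lower order cancel. It must then be shown that the result comes from a genuine distribution on $[0,G]$.

\begin{lemma}\label{lempert}
Let $\theta_0$ be an interior point of $\Theta$ and $k:=k_{P_0}(\theta_0)$. Suppose that
\begin{itemize}
\item[(a)] $k=1$, or
\item[(b)] $H_0$ has a density bounded away from zero on $[0,G]$, or
\item[(c)] $H_0$ is the distribution of a sum of $k-1$ independent $Uni[0,s]$ variables.
\end{itemize}
Then for all real $\delta$ near zero there are $H_\delta\in\HH$ with
\[
\left|\frac{dH_\delta}{dH_0}-1\right|\le C|\delta|\qquad\text{and}\qquad|p_{\theta_0+\delta,H_\delta}-p_0|\le C|\delta|^kp_0.
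\]
\end{lemma}

\begin{proof}
For $k=1$ take $H_\delta=H_0$. Let $k\ge2$. Then $H_0$ is balanced, so it has a density $h\le1/s$. By \eqref{laplace}, $L_h$ has zeros of multiplicity at least $k-1$ at all $\ii\omega_l$, $l\ne0$.

{\em Construction.} Let $\epsilon_a$ be the Dirac measure at $a$. For $\delta\in\mathbb C$, define a locally finite complex measure on $[0,\infty[$ by
\[
\rho_\delta:=\Big(\epsilon_0-\delta e^{-\delta x}\ind\{x>0\}\,dx\Big)*\Big(\epsilon_0+(1-e^{-\delta s})\sum_{j\ge1}\epsilon_{js}\Big).
\]
For $\operatorname{Re}z<-|\delta|$, its Laplace transform is
\[
\frac{z}{z-\delta}\cdot\frac{1-e^{(z-\delta)s}}{1-e^{zs}}=\frac{L_{b_\delta}(z)}{L_{b_0}(z)}.
\]
Hence $b_0*\rho_\delta=b_\delta$ almost everywhere. With $\zeta:=e^{2\pi\ii/k}$, put
\[
g_\delta:=h*\rho_{\zeta\delta}*\rho_{\zeta^2\delta}*\cdots*\rho_{\zeta^{k-1}\delta}.
\]
Then $g_0=h$, and $g_\delta(t)=0$ for $t<0$. For each $t$, $g_\delta(t)$ is entire in $\delta$, and it is bounded uniformly in $t\le G$ and $|\delta|\le1$. It is real for real $\delta$, because conjugation permutes $\zeta,\ldots,\zeta^{k-1}$.

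{\em Support.} We use a factorisation known from spline theory \citep[compare][]{strang}. Let $f$ be smooth and vanish outside $[0,a]$, with $L_f(\ii\omega_l)=0$ for all $l\ne0$. The function $f_1:=\sum_{j\ge0}f'(\cdot-js)$ is smooth and vanishes for $x<0$, and $b_0*f_1=f$ by telescoping. For $x>a-s$, it equals the derivative of $\sum_{j\in\mathbb Z}f(x-js)$. This periodic function is constant, as its Fourier coefficients vanish for $l\neq0$. So $f_1$ vanishes outside $[0,a-s]$. Passing from $L_f$ to $L_{f_1}=L_f/L_{b_0}$ lowers the multiplicity at each $\ii\omega_l$ by one.

Apply this $k-1$ times, starting from $f=h*\chi$, where $\chi$ is a smooth probability density supported in $[0,\eta]$. We obtain $h*\chi=b_0^{*(k-1)}*f_{k-1}$, with $f_{k-1}$ vanishing outside $[0,G+\eta-(k-1)s]$. Consequently
\[
g_\delta*\chi=f_{k-1}*b_{\zeta\delta}*\cdots*b_{\zeta^{k-1}\delta}
\]
vanishes outside $[0,G+\eta]$. Letting $\eta\to0$ shows that $g_\delta=0$ almost everywhere outside $[0,G]$. We set it to zero there.

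{\em Positivity.} We have $|g_\delta|\le Ch$ for $|\delta|\le1$. In case (b) this follows from the boundedness of $g_\delta$. In case (c), $h=s^{1-k}b_0^{*(k-1)}$, so we may use the version $g_\delta=s^{1-k}b_{\zeta\delta}*\cdots*b_{\zeta^{k-1}\delta}$ together with $|b_{\zeta^j\delta}|\le e^sb_0$. The Schwarz lemma in $\delta$ now gives $|g_\delta-h|\le C|\delta|h$. For small real $\delta$, therefore, $g_\delta\ge h/2$. Let $H_\delta\in\HH$ have a density proportional to $e^{\delta t}g_\delta(t)$. The first inequality of the lemma follows.

{\em Cancellation.} The function $v_\delta(x):=(b_\delta*g_\delta)(x)$ is continuous in $x$ and entire in $\delta$. It satisfies $v_0=w$, and $|v_\delta|\le Cw$ for $|\delta|\le1$. Almost everywhere,
\[
v_\delta=w*\rho_\delta*\rho_{\zeta\delta}*\cdots*\rho_{\zeta^{k-1}\delta}.
\]
Replacing $\delta$ by $\zeta\delta$ only permutes the factors, so $v_{\zeta\delta}(x)=v_\delta(x)$, by continuity for all $x$. The Taylor series of $v_\delta(x)$ thus contains only powers of $\delta^k$. The maximum principle, applied to $(v_\delta(x)-w(x))/\delta^k$, yields $|v_\delta-w|\le C|\delta|^kw$. By \eqref{dens}, $p_{\theta_0+\delta,H_\delta}(x)$ is proportional to $e^{-\theta_0x}v_\delta(x)$. Normalising gives the second inequality.
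\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thminimax} and \ref{thlocal}]
First let $J<K$. By Theorem~\ref{thid}(ii), $K$ equidistant hazards with some spacing $\eta>0$ produce the same distribution of the data. Every list of $J$ values misses one of them by at least $\eta/2$. Averaging over the $K$ hazards gives $R_m(J)\ge\eta/(2K)$.

Next consider the setting of Lemma~\ref{lempert}, and write $P_\delta:=P_{\theta_0+\delta,H_\delta}$. For $|\delta|\le\eta_m:=a\,m^{-1/(2k)}$, with small $a>0$, the $\chi^2$-divergence of $P_\delta^m$ from $P_0^m$ is at most
\[
(1+C\delta^{2k})^m-1\le\exp(Ca^{2k})-1.
\]
Given $\tau>0$, we can hence choose $a$, independently of $m$, such that the total variation distance between $P_\delta^m$ and $P_0^m$ is at most $\tau$ for all $|\delta|\le\eta_m$. As $\|P_\delta-P_0\|\le Ca^km^{-1/2}$, we can also ensure that $(\theta_0+\delta,H_\delta)\in\mathcal N_m$.

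For a list of $J$ estimators take $\tau=1/(2J+2)$. The list always misses one of the $J+1$ points $\theta_0+j\eta_m/J$, $0\le j\le J$, by at least $\eta_m/(2J)$. For some $j$, this event has probability at least $2\tau$ under $P_0^m$, and so at least $\tau$ under $P_{j\eta_m/J}^m$. The risk there is at least $\tau\eta_m/(2J)$.

For a confidence set $\CC$ of level $1-\beta$, take $\tau=(1-\beta)/2$. As in \citet{pratt}, Fubini's theorem bounds its expected Lebesgue measure under $P_0$ from below by
\[
\int_{-\eta_m}^{\eta_m}P_0^m\{\theta_0+\delta\in\CC\}\,d\delta\ge2\eta_m(1-\beta-\tau)=(1-\beta)\eta_m.
\]

Cases (a) and (b), with $J=1$, give Theorem~\ref{thlocal}(ii). For Theorem~\ref{thminimax}, take $\theta_0=1$, and let $H_0$ be the distribution of a sum of $K-1$ independent $Uni[0,s]$ variables. It lies in $\HH$, and \eqref{laplace} shows that $k=K$. So case (c) applies.
\end{proof}

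\section{Three Empirical Designs}\label{secdesigns}

\subsection{Uniform and Trending Births}

We return to the population of \citet{ww}, but the analyst no longer knows the birth distribution.

\begin{corollary}\label{coruni}
Assume \ref{A1}--\ref{A4} with $\theta_0$ an interior point of $\Theta$, and let $\varrho:=G\bmod s$.
\begin{itemize}
\item[(i)] If $H_0=Uni[0,G]$, then $\Theta(P_0)=\{\theta_0\}$ and
\[
W=\frac{\varrho^2(s-\varrho)^2}{12\,G^2}.
\]
For $\varrho>0$, the estimator $\hat\theta$ is asymptotically normal and efficient. For $\varrho=0$, the optimal rate in the sense of Theorem~\ref{thlocal} is $m^{-1/4}$.
\item[(ii)] Let births grow at a rate $r\ne0$, so that $H_0$ has a density proportional to $e^{-rt}$ on $[0,G]$. For $\varrho>0$, the hazard is identified and $\hat\theta$ is efficient. For $\varrho=0$, the identified set is $\{\theta_0,\theta_0+r\}\cap\Theta$.
\end{itemize}
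\end{corollary}

\begin{proof}
Treat (i) as $r=0$. Then $L_{H_0}(z)$ is proportional to $(e^{G(z-r)}-1)/(z-r)$. Its zeros are simple and lie at $r+2\pi\ii j/G$, $j\ne0$. They include $r+\ii\omega_1$ only if $\varrho=0$, and then they include all $r+\ii\omega_l$, $l\neq0$. By \eqref{laplace}, for $\varrho>0$ the only root is $\theta_0$, with order one. For $\varrho=0=r$, the only root is $\theta_0$, with order two. Theorems~\ref{thlocal} and \ref{theff} apply accordingly.

For $\varrho=0\ne r$, the roots are $\theta_0$ and $\theta_0+r$. Here $T_i$ has a density proportional to $e^{-(\theta_0+r)t}$. So $T_i\bmod s$ is independent of $\lfloor T_i/s\rfloor$ and has a density proportional to $b_{\theta_0+r}$. It can trade places with $U_i$ in \eqref{conv}, and $\theta_0+r$ is in the identified set if it is in $\Theta$.

For $r=0$ we have $|L_{H_0}(\ii\omega_l)|=s|\sin(\pi l\varrho/s)|/(\pi lG)$. The value of $W$ follows from $\sum_{l\ge1}\sin^2(\pi ly)/l^4=\pi^4y^2(1-y)^2/6$ for $0\le y\le1$.
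\end{proof}

Hence the classical confounding of growth with mortality is exact only when the birth period is a whole multiple of the observation period.

\subsection{Comparison of Standard Errors}

Let $\sigma_a^2:=\theta_0^{-2}-a^2e^{-\theta_0a}/(1-e^{-\theta_0a})^2$ be the variance of the Exponential distribution truncated to $[0,a]$. By \eqref{conv}, the information per observation is $\sigma_G^2+\sigma_s^2$ if births are known to be Uniform. It is $\sigma_s^2$ if their distribution is unknown but the dates are recorded. With neither, it is $I$. Table~\ref{tab} evaluates the three cases for the designs of \citet{ww}, taking their estimates as $\theta_0$. The entries are values of asymptotic formulas and not a new data analysis.

\begin{table}[ht]
\centering
\caption{Asymptotic standard errors (SE) when births are in fact Uniform. The first SE row is from \citet{ww}. The last uses Lemma~\ref{leminfo}(ii).}\label{tab}
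\smallskip
{\small
\begin{tabular}{lccc}\hline\hline
 & insolvency & divorce & dementia\\ \hline
$G$, $s$ (years) & 24, 3 & 25, 1 & 55, 9\\
$m$ & 55,279 & 327 & 35,929\\
$\theta_0$ & 0.08 & 0.066 & 0.0055\\
$K$ & 9 & 26 & 7\\
order $k$ & 2 & 2 & 1\\ \hline
SE, $H_0$ known & 0.00067 & 0.0082 & 0.0003\\
SE, $H_0$ unknown, dates recorded & 0.0049 & 0.19 & 0.0020\\
SE, $H_0$ unknown, ages only & rate $m^{-1/4}$ & rate $m^{-1/4}$ & 0.124--0.128\\ \hline\hline
\end{tabular}}
\end{table}

With these short observation periods, almost all of the precision comes from the Uniform assumption. The estimator of \citet{ww} is correspondingly sensitive to it. It equates the mean age with the model value of $ET_i+EU_i$. Implicit differentiation shows that, under growth at rate $r$, its limit has derivative $\sigma_G^2/(\sigma_G^2+\sigma_s^2)$ at $r=0$. This is $0.98$ in the insolvency design.

A long observation period changes the comparison. For their simulation design $G=24$, $s=48$, the three informations tend to $240$, $192$ and $48$ as $\theta_0\to0$. Dropping the Uniform assumption then inflates the variance by a factor of five, even without birth dates.

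\section{Discussion}

Ages at death determine an Exponential hazard up to finitely many values, whatever the births have been. The same integer $K$ governs the number of candidates and the worst-case rate. For planning a study, the main threshold is $s>G$. Exactly then can a single estimator converge at rate $m^{-1/2}$ uniformly over all birth distributions. For short periods and nearly Uniform births, Table~\ref{tab} shows that identification does not mean useful precision, and birth dates should be recorded if possible.

The results have limits. The constant $c_*$ comes from a compactness argument and is not explicit, although none of the procedures needs it. The local lower bound for $k\ge2$ and the efficiency statement require the stated conditions on $H_0$. If births have gaps, the non-negativity of $H_0$ may carry further information.

The moment conditions reach beyond our model. For any lifetime density $f$ that is positive on $[0,G+s]$, one has $E[\phi(X_1)/f(X_1)]=0$ for bounded $s$-periodic $\phi$ with $\int_0^s\phi=0$. If $s\ge2$ is a whole number of years and ages are rounded down, \eqref{key} still gives $E[\phi(\lfloor X_1\rfloor)e^{\theta_0\lfloor X_1\rfloor}]=0$ for $s$-periodic sequences $\phi$ that sum to zero over a period. We have not determined the identified sets or the rates in these extensions. The Gompertz family would be the natural next case.

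\appendix

\section{Proof of Lemma \ref{lemsep}}\label{appsep}

For $P\in\PP$ and $\theta\in\Theta$ put
\[
N_P(\theta):=\sup_{l\ge1}\,l^{-1}|L_P(\theta+\ii\omega_l)|.
\]
The terms are jointly continuous in $(P,\theta)$ and tend to zero uniformly as $l\to\infty$. So $N$ is jointly continuous. It vanishes exactly when $\theta$ is a root of $P$. If $P,P'\in\PP$ have distribution functions $F,F'$, integration by parts gives
\[
L_P(z)-L_{P'}(z)=-z\int_0^{G+s}e^{zx}\{F(x)-F'(x)\}\,dx.
\]
Take $P'=P_{\theta,H}$ and $z=\theta+\ii\omega_l$. Then $L_{P'}(z)=0$ and $|z|\le Cl$. Minimising over $H$ yields
\begin{equation}\label{nd}
N_P(\theta)\le C\,d_P(\theta),
\end{equation}
with $C$ depending only on $G$, $s$ and $\varepsilon$.

For (i): By \eqref{nd}, it suffices to bound $N_P$ from below. As $\PP$ is compact, it suffices to find a constant that works in a neighbourhood of a given $P^*\in\PP$.

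Let $\vartheta_1,\ldots,\vartheta_r$ be the roots of $P^*$ in $\Theta$, possibly none. Their orders $k_1,\ldots,k_r$ add up to at most $K$, by Lemma~\ref{lemroots}(ii). Let $l_j$ attain the minimum in the definition of $k_j$, and put $f_{P,j}(z):=L_P(z+\ii\omega_{l_j})$. Choose an open disc $D_j\subset\mathbb C$ around $\vartheta_j$, of radius at most $1/2$, whose closure contains no other zero of $f_{P^*,j}$. There is an $a>0$ such that $|f_{P^*,j}|\ge2a$ on each circle $\partial D_j$, and $N_{P^*}\ge2a$ on $\Theta\setminus\bigcup_jD_j$. For all $P$ in some neighbourhood of $P^*$, we then have
\[
|f_{P,j}-f_{P^*,j}|<a\ \text{ on }\partial D_j,\qquad N_P\ge a\ \text{ on }\Theta\setminus\textstyle\bigcup_jD_j.
\]

By Rouch\'e's theorem, $f_{P,j}=q_jg_j$. Here $q_j$ is a monic polynomial of degree $k_j$ with all zeros in $D_j$, and $g_j$ is entire without zeros in the closure of $D_j$. On $\partial D_j$ we have $|q_j|\le1$, and hence $|g_j|\ge a$. The maximum principle for $1/g_j$ extends this bound to $D_j$. Thus $N_P(\theta)\ge a|q_j(\theta)|/l_j$ for $\theta\in\Theta\cap D_j$.

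Replace each zero of $q_1\cdots q_r$ by the nearest point of $\Theta$. This does not increase its distance from any $\theta\in\Theta$. Add arbitrary points of $\Theta$ to obtain $K$ points $\theta_1,\ldots,\theta_K$, counted with multiplicity. Every factor $|\theta-\theta_i|$ is at most $1/\varepsilon$. So both $1$ and $|q_j(\theta)|$ are at least $\varepsilon^K\prod_i|\theta-\theta_i|$. On all of $\Theta$, therefore,
\[
N_P(\theta)\ge\frac{a\,\varepsilon^K}{\max(1,l_1,\ldots,l_r)}\prod_{i=1}^K|\theta-\theta_i|.
\]
The constant is the same for all $P$ in the neighbourhood.

For (ii): For some $l$, the function $\theta\mapsto L_{P_0}(\theta+\ii\omega_l)$ has a zero of multiplicity exactly $k$ at $\theta_0$. By \eqref{nd}, the bound holds in a neighbourhood of $\theta_0$. On the rest of $\Theta$, the continuous and positive function $d_{P_0}$ is bounded away from zero. \qed

\section{Proof of Lemma \ref{leminfo}}\label{appinfo}

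For (i): The first-order condition for $a_0$ is $\int_0^s\varphi=0$. Hence \eqref{key} gives $E\psi(X_1)=0$ and
\[
E\psi^2(X_1)=\gamma\int_0^s\varphi^2V=I=\gamma\int_0^s\varphi\,(\mu-a_0)=\gamma\int_0^s\varphi\mu.
\]

For (ii): Since $\widetilde T_1\le Y(u)<\widetilde T_1+s$, we have $1\le V(u)/Ee^{\theta_0\widetilde T_1}\le e^{\theta_0s}$. For $l\ne0$, the $l$-th Fourier coefficient of $u\mapsto u\bmod s$ has modulus $1/|\omega_l|$. That of $\mu$ therefore has modulus $|Ee^{\ii\omega_l\widetilde T_1}|/|\omega_l|$. By Parseval's identity, $\min_a\int_0^s(\mu-a)^2=sW$. Insert both facts into \eqref{info}.

For (iii): The score for $\theta$ is $-(x-EX_1)$. For bounded $q$ with $\int q\,dH_0=0$, consider the path $(1+\tau q)\,dH_0$. Along it, the density of $X_1$ is proportional to $p_0(x)\{1+\tau E[q(T_1)\mid X_1=x]\}$. The path is thus differentiable in quadratic mean, also jointly with $\theta$, and has score $E[q(T_1)\mid X_1=x]-Eq(T_1)$.

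A centred $g\in L^2(P_0)$ is orthogonal to all these scores if and only if $E[g(X_1)\mid T_1]=0$. With $\phi(x):=e^{-\theta_0x}g(x)$, this reads
\begin{equation}\label{orth}
\int_t^{t+s}\phi(x)\,dx=0\quad\text{for $H_0$-almost all }t.
\end{equation}
Now $w(x)\ge H_0(]x-s,x[)$. The right side is lower semicontinuous, and it is positive on $]0,G+s[$ because $H_0$ has support $[0,G]$. So $w$ is bounded away from zero on compact subsets of $]0,G+s[$, and $\phi$ is locally square integrable there. The integral in \eqref{orth} is then continuous in $t\in\,]0,G[$. It vanishes on a dense set, and hence everywhere. Differentiation gives $\phi(t+s)=\phi(t)$ for almost all $t\in\,]0,G[$.

The orthogonal complement of the nuisance scores, within the centred functions, therefore consists exactly of the functions $g=e^{\theta_0x}\phi$ with $s$-periodic $\phi\in L^2[0,s[$ and $\int_0^s\phi=0$. It contains $\psi$. For each such $g$, \eqref{key} gives
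\[
E[-(X_1-EX_1)g(X_1)]=-\gamma\int_0^s\phi\,(\mu-a_0)=-\gamma\int_0^s\phi\,\varphi V=E[\psi(X_1)g(X_1)].
\]
So $\psi$ is the projection of the score for $\theta$ onto this complement, which is the definition of the efficient score.

Admitting further paths in $H$ does not change the projection. Indeed, $\psi$ is bounded and has mean zero under $P_{\theta_0,H}$ for every $H\in\HH$, so it is orthogonal to the score of any such path. \qed

\end{document}
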